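\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[inline]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the Subspace Decomposition Formula for Binary Coset Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hunn and Harrison expressed the equivocation loss of a binary coset code, used with a uniform message over the binary erasure wiretap channel (BEWC), as an integer combination of probabilities indexed by subspaces. A short, self-contained proof of their theorem is given, both for a fixed number of revealed bits and for a fixed erasure probability. The formula is shown to be the average of an identity that holds for each erasure pattern, and this identity is proved by grouping subspaces according to their intersection with a hyperplane. The proof uses no Gaussian binomial coefficients, inversion formulas, or generating functions.
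\end{abstract}

\section{Introduction}
\label{sec:introduction}
Coset coding is a standard way to hide a message from the eavesdropper in Wyner's wiretap channel~\cite{Wyner,OzarowWyner}. When the eavesdropper's channel erases bits, the information leaked by each erasure pattern is determined by the rank of a submatrix of the generator matrix~\cite{OzarowWyner,Pfister}. The average of this rank over patterns of a given size is the information function of Helleseth, Kl{\o}ve, and Levenshtein, which is known to be related to the support weights of subcodes~\cite{HKL,AKtB}. Hunn and Harrison~\cite[Theorem~1]{HH} obtained a particularly compact formula for the average leakage, with one term for each proper subspace of the column space and with coefficients $1,-1,3,-21,\dots$ that depend only on codimension. This settled a pattern they had conjectured in~\cite{HH22}, and it underlies their local optimality results.

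In this work, we give a simpler proof of that theorem. The idea is to write the codimension of the span of the revealed columns as a weighted count of the subspaces that contain it. The theorem then follows by linearity of expectation.

The proof in~\cite{HH} is the only earlier proof of the theorem that we know of. Ours differs from it in three respects:
\begin{enumerate*}
\item the distribution of the span of the revealed columns is never computed, so there is no recursion to invert;
\item the subspaces of a given dimension are never enumerated, so no identities for Gaussian binomial coefficients are needed;
\item the coefficients enter only through the one-step recurrence that defines them.
\end{enumerate*}

Two ingredients have classical origins. In numerical form, our one lemma is an identity of Euler~\cite{Euler,KVA}, and sorting subspaces by their intersection with a hyperplane is a textbook way to prove the Pascal rule for Gaussian binomial coefficients~\cite[Ch.~24]{vLW}. Neither result is assumed here. Our contribution is to reduce the theorem to that lemma and to apply the sorting directly to the weighted sum, where each group collapses to a single term.

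\section{Background}
In the BEWC, a $k$-bit message $M$ is encoded as an $n$-bit word $X$, which reaches the legitimate receiver without error. The eavesdropper observes $Z=(R,X_R)$, where $R\subseteq\{1,\dots,n\}$ is the random set of revealed positions. A subscript that is a set of positions selects the corresponding coordinates of a word or columns of a matrix. Two models for $R$ are considered. In the \emph{fixed-$\mu$ model}, $R$ is uniform over the sets of size $\mu$, where $0\le\mu\le n$. In the \emph{fixed-$\epsilon$ model}, positions are erased independently with probability $\epsilon$, where $0\le\epsilon\le1$.

\subsection{Coset Coding}
Let $\kappa=n-k$. A binary coset code is given by a $\kappa\times n$ generator matrix $G$ and a $k\times n$ matrix $G'$ whose rows together form a basis of $\mathbb{F}_2^n$. The transmitted word is
\begin{equation}
    X=MG'+M'G,
\end{equation}
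where $M'$ is uniform on $\mathbb{F}_2^\kappa$. As in~\cite{HH}, the message $M$ is uniform on $\mathbb{F}_2^k$, and $M$, $M'$, and $R$ are independent.

\subsection{Equivocation Loss}
\label{sec:loss}
The equivocation loss is the mutual information $I(M;Z)$, measured in bits. We recall its expression in terms of rank~\cite{OzarowWyner,Pfister}, with the proof. Fix a set $r$ of positions. Since $X$ is uniform, $X_r$ is uniform on $2^{|r|}$ words. Given $M$, it is uniform on a coset of the row space of $G_r$. Hence $I(M;X_r)=|r|-\operatorname{rank}G_r$, and the independence of $R$ gives
\begin{equation}
    \label{eqn:rank}
    I(M;Z)=I(M;X_R\mid R)=\mathbb{E}\bigl[\,|R|-\operatorname{rank}G_R\,\bigr].
\end{equation}

\section{Notation and Definitions}
\subsection{Code Specification}
We keep the notation of~\cite{HH} where possible. The columns of $G$ lie in $W=\mathbb{F}_2^\kappa$. For $v\in W$, let $q_v$ be the fraction of the columns equal to $v$. The fraction lying in a subspace $S$ is then
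\begin{equation}
    \label{eqn:zeta}
    \zeta(S)=\sum_{v\in S}q_v .
\end{equation}

\subsection{Subspace Functions and Constants}
Write $\Xi(W,d)$ for the set of $d$-dimensional subspaces of $W$. Sums over $S$ or $T$ always range over subspaces, and a hyperplane is a subspace of codimension one.

Let $V\subseteq W$ be the span of the columns of $G_R$, so that $\dim V=\operatorname{rank}G_R$. We have $V\subseteq S$ exactly when $R$ is contained in the set of $n\zeta(S)$ positions whose columns lie in $S$. In the fixed-$\mu$ model, $\Pr[V\subseteq S]$ therefore equals $\binom{n\zeta(S)}{\mu}/\binom{n}{\mu}$, which is
\begin{equation}
    \label{eqn:Phi}
    \Phi(S)=\prod_{i=0}^{\mu-1}\frac{\zeta(S)-i/n}{1-i/n}.
\end{equation}
In the fixed-$\epsilon$ model, with the convention $0^0=1$, it equals
\begin{equation}
    \label{eqn:phi}
    \phi(S)=\epsilon^{\,n(1-\zeta(S))}.
\end{equation}

The coefficients in the theorem are $K_\delta=\prod_{i=1}^{\delta-1}(1-2^i)$ for $\delta\ge1$. Equivalently,
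\begin{equation}
    \label{eqn:K}
    K_1=1,\qquad K_{\delta+1}+2^\delta K_\delta=K_\delta .
\end{equation}

\subsection{Example}
Take $\kappa=3$, and give the subspaces of codimension $1$, $2$, and $3$ the weights $K_1=1$, $K_2=-1$, and $K_3=3$. Add up the weights of the proper subspaces of $W$ that contain $V$. If $V=W$, the total is $0$. If $V$ is a plane, it is $1$. A line lies in three planes and in itself, giving $3-1=2$. The zero space lies in seven planes, seven lines, and itself, giving $7-7+3=3$. In every case the total is $\kappa-\dim V$.

\section{Analytical Results}
We first show that the pattern in the example holds in every dimension, and then deduce the theorem. Both proofs are given in full in this section. A comparison with other derivations follows, along with two secondary results that are proved in the appendices and are not used in the main proof.

\subsection{Supporting Lemma}
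\begin{lemma}
\label{lem:codim}
For any subspaces $T\subseteq A$ of $W$,
\begin{equation}
    \label{eqn:codim}
    \sum_{S:\;T\subseteq S\subsetneq A}K_{\dim A-\dim S}=\dim A-\dim T .
\end{equation}
\end{lemma}

\begin{proof}
Fix $T$ and call the sum $f(A)$. If $A=T$, the sum is empty and both sides are zero. Otherwise, choose a hyperplane $B$ of $A$ containing $T$, and group the terms by $U=S\cap B$. The group with $U=B$ consists of $S=B$ alone and contributes $K_1=1$.

Now let $T\subseteq U\subsetneq B$, and put $\delta=\dim B-\dim U\ge1$. Any two vectors of $A\setminus B$ differ by a vector of $B$. The subspaces of $A$ that meet $B$ in $U$ are therefore $U$ itself and the sets $U\cup(w+U)$ with $w\in A\setminus B$. The first has codimension $\delta+1$ in $A$. The others have codimension $\delta$, and there are $|A\setminus B|/|U|=2^\delta$ of them. By \eqref{eqn:K}, this group contributes
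\[
    K_{\delta+1}+2^\delta K_\delta=K_\delta ,
\]
which is the term of $U$ in $f(B)$. Thus $f(A)=1+f(B)$, and the lemma follows by induction on $\dim A$.
\end{proof}

\subsection{The Subspace Decomposition Formula}
\begin{theorem}[Hunn and Harrison {\cite[Theorem~1]{HH}}]
\label{thm:main}
For a binary coset code with a uniform message, the equivocation loss $I(M;Z)$ in the fixed-$\mu$ model is
\begin{equation}
    \label{eqn:L}
    L(n,\mu,q)=\mu-\kappa+\sum_{\delta=1}^{\kappa}K_\delta\sum_{S\in\Xi(W,\kappa-\delta)}\Phi(S),
\end{equation}
and in the fixed-$\epsilon$ model it is
\begin{equation}
    \label{eqn:l}
    l(n,\epsilon,q)=n(1-\epsilon)-\kappa+\sum_{\delta=1}^{\kappa}K_\delta\sum_{S\in\Xi(W,\kappa-\delta)}\phi(S),
\end{equation}
where $K_\delta=\prod_{i=1}^{\delta-1}(1-2^i)$.
\end{theorem}

\begin{proof}
For every erasure pattern, Lemma~\ref{lem:codim} with $T=V$ and $A=W$ gives
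\[
    \kappa-\operatorname{rank}G_R=\sum_{\delta=1}^{\kappa}K_\delta\sum_{S\in\Xi(W,\kappa-\delta)}\mathbf{1}[V\subseteq S].
\]
Substituting into \eqref{eqn:rank}, we obtain
\begin{equation}
    \label{eqn:general}
    I(M;Z)=\mathbb{E}|R|-\kappa+\sum_{\delta=1}^{\kappa}K_\delta\sum_{S\in\Xi(W,\kappa-\delta)}\Pr[V\subseteq S].
\end{equation}
In the fixed-$\mu$ model, $\mathbb{E}|R|=\mu$ and $\Pr[V\subseteq S]=\Phi(S)$. In the fixed-$\epsilon$ model, $\mathbb{E}|R|=n(1-\epsilon)$ and $\Pr[V\subseteq S]=\phi(S)$.
\end{proof}

The distribution of $R$ was used only in the last step. Hence \eqref{eqn:general} holds for any erasure process independent of $(M,M')$, including one with memory or with unequal erasure probabilities.

\subsection{Comparison With Other Derivations}
The proof in~\cite{HH} starts from $\mathbb{E}[\dim V]=\sum_T\dim T\cdot\Pr[V=T]$. It expresses $\Pr[V=T]$ through the probabilities $\Pr[V\subseteq S]$ by a signed count of recursion paths, which amounts to computing the M\"obius function of the subspace lattice. It then counts superspaces to collect the coefficient of each $S$, and evaluates the resulting alternating sum. These steps rest on three summation identities for Gaussian binomial coefficients, proved in~\cite[Appendix~B]{HH}. One could shorten the text by quoting the M\"obius function and the Gaussian binomial theorem, but the argument would still depend on them. The proof above has none of these steps.

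There are also classical routes to Lemma~\ref{lem:codim}. Put $c=\dim A-\dim T$, and count the subspaces of each codimension using the product formula for the Gaussian binomial coefficient $\binom{c}{\delta}_2$. Then \eqref{eqn:codim} reads
\begin{equation}
    \label{eqn:euler}
    \sum_{\delta=1}^{c}\binom{c}{\delta}_{2}K_\delta
    =\sum_{\delta=1}^{c}\frac{(1-2^{c})(1-2^{c-1})\cdots(1-2^{c-\delta+1})}{1-2^\delta}=c .
\end{equation}
This is the base-two case of Euler's evaluation of a series that interpolates the logarithm~\cite{Euler,KVA}. It also follows by differentiating
\begin{equation}
    \label{eqn:newton}
    x^c=\sum_{\delta=0}^{c}\binom{c}{\delta}_{2}\prod_{i=0}^{\delta-1}(x-2^i)
\end{equation}
at $x=1$. For $x=2^m$, identity \eqref{eqn:newton} counts linear maps by rank~\cite{GoldmanRota}, and the same count relates the weights of extension codes to the support weights of subcodes~\cite{HKM,Jurrius}. The first route needs the product formula and a proof of Euler's evaluation. The second needs the count of injective linear maps, a passage from the values $x=2^m$ to a polynomial identity, and a derivative. The only count in the proof of Lemma~\ref{lem:codim} is the number of cosets of $U$ in $A\setminus B$.

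\subsection{Continuous Code Specifications}
In~\cite{HH}, the right-hand sides of \eqref{eqn:L} and \eqref{eqn:l} are also used when $q$ is any nonnegative vector with unit sum. Such a vector need not describe a code of length $n$, but \eqref{eqn:zeta}--\eqref{eqn:phi} still define $\zeta$, $\Phi$, and $\phi$. The role of $\Pr[V=T]$ is then played by the numbers $\Psi(T)$ and $\psi(T)$ determined recursively by
\begin{equation}
    \label{eqn:Psi}
    \sum_{T\subseteq S}\Psi(T)=\Phi(S),\qquad \sum_{T\subseteq S}\psi(T)=\phi(S)
    \qquad\text{for all subspaces }S\subseteq W .
\end{equation}
The algebra in~\cite{HH} remains valid in this setting, and Lemma~\ref{lem:codim} covers it as well.

\begin{corollary}
\label{cor:continuous}
For every nonnegative $q$ with unit sum, the right-hand sides of \eqref{eqn:L} and \eqref{eqn:l} equal, respectively,
\[
    \mu-\sum_{T\subseteq W}\Psi(T)\dim T
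    \qquad\text{and}\qquad
    n(1-\epsilon)-\sum_{T\subseteq W}\psi(T)\dim T .
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{apx:continuous}.
\end{proof}

\subsection{$\chi^2$ Divergence}
Hunn and Harrison give a companion formula for the $\chi^2$ divergence of the joint distribution $p_{MZ}$ from the product $p_Mp_Z$. It too can be proved one erasure pattern at a time, and only the hyperplanes containing $V$ have to be counted. This is the familiar count behind Greene's relation between the weight enumerator and the Tutte polynomial~\cite{Greene}.

\begin{theorem}[Hunn and Harrison {\cite[Theorem~5]{HH}}]
\label{thm:chi}
For a binary coset code with a uniform message, $\chi^2(p_{MZ},p_Mp_Z)$ in the fixed-$\mu$ model is
\begin{equation}
    \label{eqn:Lambda}
    \Lambda(n,\mu,q)=2^{\mu-\kappa}\Biggl(1+\sum_{S\in\Xi(W,\kappa-1)}\Phi(S)\Biggr)-1,
\end{equation}
and in the fixed-$\epsilon$ model it is
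\begin{equation}
    \label{eqn:lambda}
    \lambda(n,\epsilon,q)=(2-\epsilon)^n2^{-\kappa}\Biggl(1+\sum_{S\in\Xi(W,\kappa-1)}\Bigl(\frac{\epsilon}{2-\epsilon}\Bigr)^{n(1-\zeta(S))}\Biggr)-1 .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{apx:chi}.
\end{proof}

\section{Conclusion}
The subspace decomposition formula is the expectation of a deterministic identity: the codimension of a subspace of $W$ is the total weight of the proper subspaces of $W$ that contain it. The proof also explains the coefficients. When a proper subspace of a hyperplane has codimension $\delta$ there, it has $2^\delta$ extensions by one dimension out of the hyperplane, and the factor $1-2^\delta$ in $K_{\delta+1}$ compensates for exactly these.

\appendices

\section{Proof of Corollary~\ref{cor:continuous}}
\label{apx:continuous}
Since $\zeta(W)=1$, \eqref{eqn:Psi} gives $\sum_{T\subseteq W}\Psi(T)=\Phi(W)=1$. Multiply \eqref{eqn:codim}, with $A=W$, by $\Psi(T)$ and sum over $T$. This yields
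\[
    \kappa-\sum_{T\subseteq W}\Psi(T)\dim T
    =\sum_{S\subsetneq W}K_{\kappa-\dim S}\sum_{T\subseteq S}\Psi(T)
    =\sum_{S\subsetneq W}K_{\kappa-\dim S}\,\Phi(S),
\]
whatever the signs of the $\Psi(T)$. Adding $\mu-\kappa$ proves the first claim. For the second, replace $\Psi$, $\Phi$, and $\mu$ by $\psi$, $\phi$, and $n(1-\epsilon)$.

\section{Proof of Theorem~\ref{thm:chi}}
\label{apx:chi}
The $\chi^2$ divergence is one less than the mean, under $p_{MZ}$, of the ratio $p_{MZ}/(p_Mp_Z)$. By the two uniform distributions in Section~\ref{sec:loss}, this ratio equals $2^{|R|-\dim V}$ on the support of $p_{MZ}$. The hyperplanes of $W$ containing $V$ correspond bijectively to the $2^{\kappa-\dim V}-1$ nonzero linear functionals that vanish on $V$. Therefore
\[
    1+\chi^2(p_{MZ},p_Mp_Z)
    =2^{-\kappa}\,\mathbb{E}\Biggl[2^{|R|}\Biggl(1+\sum_{S\in\Xi(W,\kappa-1)}\mathbf{1}[V\subseteq S]\Biggr)\Biggr].
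\]
In the fixed-$\mu$ model, this is \eqref{eqn:Lambda}. In the fixed-$\epsilon$ model, $\mathbb{E}\bigl[2^{|R|}\mathbf{1}[V\subseteq S]\bigr]$ factors over the positions. A position whose column lies in $S$ contributes $\epsilon+2(1-\epsilon)=2-\epsilon$. Any other position must be erased and contributes $\epsilon$. The product is $(2-\epsilon)^{n\zeta(S)}\epsilon^{n(1-\zeta(S))}$, and the case $S=W$ gives $\mathbb{E}[2^{|R|}]=(2-\epsilon)^n$. Substituting these values proves \eqref{eqn:lambda}.

\end{document}
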